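\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\esssup}{ess\,sup}
\DeclareMathOperator{\essinf}{ess\,inf}

\begin{document}

\title{Do Nash allocations need best responses?\\
A short proof of the Ararat--Feinstein existence theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Nash allocation charges each bank the least capital that makes its share of a systemic outcome acceptable, given the capital of the other banks. Ararat and Feinstein proved that such allocations exist when the risk measure is coherent and continuous from above and the shares form a decomposition, in their sense, of a concave aggregation function. We give a short proof of this theorem that works for every convex risk measure. Brouwer's theorem is applied to the map that adds to the capital of each bank its current risk, truncated to a box, so the continuity of best responses is never needed. For $N$ banks and a decomposition with self-preferential constant $L$, a direct comparison also proves uniqueness when $L^2\lfloor N^2/4\rfloor<1$. This includes the known condition $L<1/(N-1)$ and is sharp for every $N\geq3$.
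\end{abstract}

\section{Introduction}\label{sec:intro}

A systemic risk measure, such as those of \citet{chen2013} and \citet{feinstein2017}, tells a regulator which capital levels make a financial system acceptable. Many capital vectors usually pass this test, and one of them has to be chosen. \citet{af2025} make the choice through a game. The aggregate outcome is split into one share per bank, and each bank holds the least capital that keeps its own share acceptable. An equilibrium of this game is a \emph{Nash allocation}.

Their main theorem \citep[Theorem~3.11]{af2025} states that Nash allocations exist.\footnote{Our definitions, and our references to numbered statements of that paper, follow the version dated November 21, 2025. The version of April 2025 defines aggregation functions and decompositions differently.} It assumes that the risk measure is coherent and continuous from above and that the shares form a \emph{decomposition}. Roughly, the shares are increasing, concave, and continuous on a common domain with rectangular sections, and each bank can pass or fail through its own capital alone. One can look for an equilibrium as a fixed point of either of two maps:
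\begin{itemize}
\item \textbf{The best response map:} Each bank moves to its least acceptable capital. This map is the value of a minimization problem with a moving feasible set. Proving its continuity is the longest step of the original proof.
\item \textbf{The capital adjustment map:} Each bank adds its current risk, positive or negative, to its capital, and the result is truncated to an interval. This map is given by a formula, and it is continuous because risk measures are Lipschitz.
\end{itemize}
We use the second map. Strict feasibility and convexity, which the original proof uses to obtain lower hemicontinuity of the feasible sets, are then combined only once, along a line through the fixed point.

This work makes three contributions. The main one is a \textbf{short proof of existence} (Theorem~\ref{thm:exist}). It quotes only Brouwer's theorem, which the original proof also uses, and it covers all decompositions and all convex risk measures. The second is a \textbf{direct proof of uniqueness} (Theorem~\ref{thm:unique}) in the same setting, for decompositions with self-preferential constant $L$ such that $L^2\lfloor N^2/4\rfloor<1$. This contains \citet[Theorem~3.12]{af2025}, where $L<1/(N-1)$. The third concerns the \textbf{limits of further improvement}: linear examples show that our uniqueness condition is sharp for $N\geq3$, and that Brouwer's theorem can be recovered from the existence theorem in a few lines.

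Section~\ref{sec:literature} describes earlier arguments and the ideas that we borrow. Section~\ref{sec:background} fixes the setting and proves the single lemma that we need. Existence and uniqueness are proved in Section~\ref{sec:nash}, the linear examples appear in Section~\ref{sec:linear}, and Section~\ref{sec:conclusion} contains closing comments.

\subsection{Literature Review and Existence Arguments}\label{sec:literature}

The only earlier proof of the existence theorem that we know is that of \citet{af2025}. It first builds a box that the best response map preserves. It obtains the continuity of the risk functions from the Fatou property and a theorem on convex functions over polyhedra. It then verifies upper hemicontinuity of the feasible sets by a sequential criterion, and lower hemicontinuity by two results from variational analysis. Berge's maximum theorem and Brouwer's theorem finish the argument. Quoting the social equilibrium theorem of \citet{debreu1952} would leave the same continuity questions to be settled. From the original proof we keep the bounds on capital, which come from the worst and best outcomes of the shock, and the appeal to Brouwer's theorem. We need none of the other results just listed.

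The map that we use is classical. It gives the standard projection proof of the theorem of \citet{hartman1966} on variational inequalities; see \citet{eaves1971} and \citet{facchinei2003}. The idea of replacing best responses by an explicit continuous adjustment goes back to \citet{nash1951}. Games in which players minimize a resource subject to individual constraints have also been studied as complementarity problems, for instance by \citet{pang2008}, who prove existence for a power control game by degree theory. Closest to our argument, \citet[proof of Theorem~4.4]{af2025} describe Nash allocations for the Eisenberg--Noe model by complementarity conditions, although they do so after existence is established. Our contribution is to obtain such conditions first, for a general decomposition, and to deduce existence from them.

For linear shares and deterministic shocks, the game has the same best responses as a public goods game on a network. \citet{bramoulle2014} relate uniqueness in these games to the lowest eigenvalue of the network, and \citet{naghizadeh2016} treat them as linear complementarity problems. For symmetric networks, our threshold is the one suggested by that eigenvalue criterion and the extremal role of balanced complete bipartite graphs \citep{constantine1985}. Our sharpness example is this familiar network. The derivation of Brouwer's theorem in Remark~\ref{rem:brouwer} adapts the imitation game argument of \citet{mclennan2005}.

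\section{Background and Notation}\label{sec:background}

The banks are indexed by $[N]:=\{1,\ldots,N\}$. We write $e_1,\ldots,e_N$ for the standard basis of $\R^N$ and $\one$ for its sum. The vector $(t,m_{-i})$ is obtained from $m\in\R^N$ by replacing $m_i$ with $t$. Vectors are ordered componentwise, and $[a,b]:=\{m\in\R^N\mid a\leq m\leq b\}$. A subset of $\R^N$ is \emph{rectangular} if it is empty or a product of intervals, each equal to $\R$ or of the form $[c,+\infty)$. For a function $f$ with values in $\R\cup\{-\infty\}$, the set on which $f$ is finite is denoted by $\dom f$.

On a fixed probability space, $L^\infty(\R^N)$ is the space of essentially bounded random vectors. Relations between random vectors hold almost surely, and $\essinf X,\esssup X\in\R^N$ are taken componentwise.

Beyond elementary analysis, we use only the fixed point theorem of \citet{brouwer1911}: \emph{a continuous map from a nonempty compact convex subset of a Euclidean space into itself has a fixed point.}

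\subsection{Monetary Risk Measures}

\begin{definition}\label{defn:risk}
A \textbf{risk measure} is a map $\rho\colon L^\infty(\R)\to\R$ such that $\rho(0)=0$, $\rho(Y)\leq\rho(Z)$ whenever $Y\geq Z$, and $\rho(Y+c)=\rho(Y)-c$ for $c\in\R$. It is \textbf{coherent} if it is also convex and positively homogeneous. Its \textbf{acceptance set} is $\A:=\{Y\in L^\infty(\R)\mid\rho(Y)\leq0\}$.
\end{definition}

Applying $\rho$ to $Z-\|Y-Z\|_\infty\leq Y\leq Z+\|Y-Z\|_\infty$ gives the well-known estimate
\begin{equation}\label{eq:lip}
|\rho(Y)-\rho(Z)|\leq\|Y-Z\|_\infty.
\end{equation}

\subsection{Aggregation Functions}

An aggregation function assigns an outcome $\Lambda(x,m)$ to a shock $x$ and a capital vector $m$.

\begin{definition}\label{defn:agg}
An \textbf{aggregation function} is a map $\Lambda\colon\R^N\times\R^N\to\R\cup\{-\infty\}$ with the following properties:
\begin{enumerate}
\item \textbf{Shape:} $\Lambda$ is concave and (weakly) increasing.
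\item \textbf{Continuity:} $\dom\Lambda$ is nonempty and closed, and the restriction of $\Lambda$ to it is continuous.
\item \textbf{Rectangular sections:} The sets $\{x\mid(x,m)\in\dom\Lambda\}$, for $m\in\R^N$, and $\{m\mid(x,m)\in\dom\Lambda\}$, for $x\in\R^N$, are rectangular.
\end{enumerate}
\end{definition}

For a shock $X\in L^\infty(\R^N)$, possibly constant, let
\[
D(X):=\{m\in\R^N\mid(X,m)\in\dom\Lambda\text{ a.s.}\},
\]
and let $L^\infty_\Lambda(\R^N)$ be the set of shocks with $D(X)\neq\emptyset$. The associated systemic risk measure is $R(X):=\{m\in D(X)\mid\Lambda(X,m)\in\A\}$. Part (i) of the next lemma also appears in \citet[Lemma~2.6]{af2025}.

\begin{lemma}\label{lem:basic}
Let $\rho$ be a convex risk measure, $\Lambda$ an aggregation function, and $X\in L^\infty_\Lambda(\R^N)$.\\
(i) $D(X)=D(\essinf X)$; in particular, $D(X)$ is rectangular.\\
(ii) The function $m\mapsto\rho(\Lambda(X,m))$ is well defined, continuous, and convex on $D(X)$.
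\end{lemma}

\begin{proof}
(i) The vector $X$ lies almost surely in a given rectangular set if and only if $\essinf X$ lies in it. Apply this to the sets $\{x\mid(x,m)\in\dom\Lambda\}$.

(ii) Let $K\subseteq D(X)$ be compact. By (i) and monotonicity, the compact set $[\essinf X,\esssup X]\times K$ is contained in $\dom\Lambda$, so $\Lambda$ is bounded and uniformly continuous on it. Hence $m\mapsto\Lambda(X,m)$ is a norm-continuous map into $L^\infty(\R)$ on every such $K$, and therefore on $D(X)$. Now \eqref{eq:lip} gives continuity. Convexity holds because $\Lambda$ is concave and $\rho$ is convex and decreasing.
\end{proof}

\section{Nash Allocation Rules}\label{sec:nash}

Fix a convex risk measure $\rho$ with acceptance set $\A$ and an aggregation function $\Lambda$. Following \citet[Assumption~3.2]{af2025}, we call aggregation functions $(\Lambda_i)_{i\in[N]}$ with sum $\Lambda$ a \textbf{decomposition} of $\Lambda$ if they satisfy the next assumption.

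\begin{assumption}\label{asmp:dec}
The following hold for every $x\in\R^N$ with $D(x)\neq\emptyset$:
\begin{enumerate}
\item \textbf{Consistent domain:} $\dom\Lambda_1=\dots=\dom\Lambda_N=\dom\Lambda$.
\item \textbf{Self-feasible:} Some $\bar r\in D(x)$ satisfies $\Lambda_i(x,(\bar r_i,m_{-i}))>0$ for all $i\in[N]$ and $m\in D(x)$.
\item \textbf{Self-infeasible:} Some $\underline r\in D(x)$ satisfies $\Lambda_i(x,(t,m_{-i}))\in[-\infty,0)$ for all $i\in[N]$, $m\in D(x)$, and $t<\underline r_i$.
\end{enumerate}
\end{assumption}

A decomposition is \textbf{self-preferential} with constant $L\in[0,1)$ if
\begin{equation}\label{eq:selfpref}
\Lambda_i(x,m+\delta e_j)\leq\Lambda_i(x,m+L\delta e_i)
\end{equation}
for all $i\neq j$, $(x,m)\in\dom\Lambda$, and $\delta\geq0$. This property is used only for uniqueness.

Once a decomposition and a shock $X\in L^\infty_\Lambda(\R^N)$ are fixed, we denote the risk of bank $i$ by
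\[
f_i(m):=\rho(\Lambda_i(X,m)),\qquad m\in D(X).
\]
Since the domains are consistent, Lemma~\ref{lem:basic} applied to $\Lambda_i$ shows that $f_i$ is continuous and convex.

\begin{definition}\label{defn:nash}
A vector $r\in\R^N$ is a \textbf{Nash allocation} for $X\in L^\infty_\Lambda(\R^N)$ if
\begin{equation}\label{eq:nash}
r_i=\inf\{t\in\R\mid(t,r_{-i})\in D(X),\ f_i(t,r_{-i})\leq0\}\qquad\text{for all }i\in[N].
\end{equation}
An \textbf{$(\A,(\Lambda_i)_{i\in[N]})$-Nash allocation rule} is a map that assigns to every $X\in L^\infty_\Lambda(\R^N)$ a Nash allocation for $X$.
\end{definition}

This is Definition~3.6 of \citet{af2025}, since $f_i(m)\leq0$ means $\Lambda_i(X,m)\in\A$. It places no condition on how the allocation varies with $X$, so we may treat one shock at a time.

\subsection{Acceptability}

We first recover the acceptability result of \citet[Corollary~3.9]{af2025}. The existence proof does not depend on it.

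\begin{proposition}\label{prop:accept}
Let $\rho$ be a convex risk measure, $(\Lambda_i)_{i\in[N]}$ a decomposition of $\Lambda$, and $r$ a Nash allocation for $X$. Then $r\in D(X)$ and $f_i(r)\leq0$ for all $i\in[N]$. If $\rho$ is coherent, then $r\in R(X)$.
\end{proposition}

\begin{proof}
The set in \eqref{eq:nash} is closed by Lemma~\ref{lem:basic}, so it contains its finite infimum $r_i$. A coherent $\rho$ is subadditive, which gives $\rho(\Lambda(X,r))\leq\sum_{i\in[N]}f_i(r)\leq0$.
\end{proof}

\subsection{Existence and Uniqueness}

\begin{theorem}[Existence]\label{thm:exist}
Let $\rho$ be a convex risk measure and $(\Lambda_i)_{i\in[N]}$ a decomposition of $\Lambda$. Then an $(\A,(\Lambda_i)_{i\in[N]})$-Nash allocation rule exists.
\end{theorem}

\begin{proof}
Fix $X\in L^\infty_\Lambda(\R^N)$, and note that $\emptyset\neq D(X)=D(\essinf X)\subseteq D(\esssup X)$.
\begin{itemize}
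\item \textbf{The box:} Take $b\in D(X)$ from self-feasibility at $\essinf X$, and take $\underline r$ from self-infeasibility at $\esssup X$. Since $D(X)$ is rectangular, the set $\{m\in D(X)\mid m\geq\underline r\}$ has a least element $a$, and every $m\in D(X)$ with $m_i<a_i$ has $m_i<\underline r_i$. As $-\Lambda_i(\esssup X,m)\leq f_i(m)\leq-\Lambda_i(\essinf X,m)$, we obtain, for all $m\in D(X)$ and $i\in[N]$,
\begin{equation}\label{eq:signs}
m_i=b_i\ \Rightarrow\ f_i(m)<0,\qquad\qquad m_i<a_i\ \Rightarrow\ f_i(m)>0.
\end{equation}
The choice $m=b$ shows that $a\leq b$. Thus $[a,b]$ is a nonempty subset of $D(X)$.

\item \textbf{The fixed point:} The formula
\[
T_i(m):=\min\bigl\{b_i,\ \max\{a_i,\ m_i+f_i(m)\}\bigr\},\qquad i\in[N],
\]
defines a continuous map $T\colon[a,b]\to[a,b]$. By Brouwer's theorem, $T(r)=r$ for some $r\in[a,b]$. A nonzero adjustment can be cancelled only by the truncation, so
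\begin{equation}\label{eq:fixed}
f_i(r)>0\ \Rightarrow\ r_i=b_i,\qquad\qquad f_i(r)<0\ \Rightarrow\ r_i=a_i.
\end{equation}

\item \textbf{The Nash property:} The first implications in \eqref{eq:signs} and \eqref{eq:fixed} rule out $f_i(r)>0$. Hence $r_i$ belongs to the set in \eqref{eq:nash}. Suppose that some $t<r_i$ also belongs to it. The convex function $f_i(\cdot,r_{-i})$ is then nonpositive at $t$ and negative at $b_i$, so it is negative at $r_i\in(t,b_i]$. By \eqref{eq:fixed}, $r_i=a_i$. Thus $t<a_i$, and \eqref{eq:signs} gives $f_i(t,r_{-i})>0$, a contradiction.
\end{itemize}
Therefore $r$ is a Nash allocation for $X$.
\end{proof}

\begin{remark}
Coherent risk measures are convex, so Theorem~\ref{thm:exist} contains \citet[Theorem~3.11]{af2025}. Positive homogeneity and continuity from above, both assumed there, were not used.
\end{remark}

For uniqueness we compare two equilibria directly. A bank can need more capital in one of them only because some other banks hold less.

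\begin{theorem}[Uniqueness]\label{thm:unique}
Let $\rho$ be a convex risk measure, and let $(\Lambda_i)_{i\in[N]}$ be a self-preferential decomposition of $\Lambda$ whose constant satisfies $L^2\lfloor N^2/4\rfloor<1$. Then there is exactly one $(\A,(\Lambda_i)_{i\in[N]})$-Nash allocation rule.
\end{theorem}

\begin{proof}
A rule exists by Theorem~\ref{thm:exist}. Let $r$ and $s$ be Nash allocations for the same shock $X$; both lie in $D(X)$ by Proposition~\ref{prop:accept}. Set
\[
P:=\{i\mid r_i>s_i\},\quad Q:=\{j\mid s_j>r_j\},\quad U:=\sum_{i\in P}(r_i-s_i),\quad V:=\sum_{j\in Q}(s_j-r_j).
\]
Fix $i\in P$ and let $m:=(s_i,r_{-i})$. The rectangular set $D(X)$ contains $m$ and every vector above $m$. Using monotonicity, and then \eqref{eq:selfpref} once for each $j\in Q$, we get
\[
\Lambda_i(X,s)\leq\Lambda_i\Bigl(X,\,m+\sum_{j\in Q}(s_j-r_j)e_j\Bigr)\leq\Lambda_i(X,m+LVe_i).
\]
Hence $f_i(s_i+LV,r_{-i})\leq f_i(s)\leq0$, and \eqref{eq:nash} yields $r_i-s_i\leq LV$. Summing over $P$ gives $U\leq|P|LV$. Exchanging $r$ and $s$ gives $V\leq|Q|LU$. Since $P$ and $Q$ are disjoint, $|P||Q|L^2\leq\lfloor N^2/4\rfloor L^2<1$. It follows that $U=V=0$, that is, $r=s$.
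\end{proof}

\begin{remark}
We have $\lfloor N^2/4\rfloor\leq(N-1)^2$, with strict inequality for $N\geq3$. Thus Theorem~\ref{thm:unique} contains \citet[Theorem~3.12]{af2025}, and for large $N$ it roughly doubles the admissible range of $L$.
\end{remark}

\section{Case Study: Linear Aggregation}\label{sec:linear}

This section shows how far the two theorems and their proofs can be improved. Nothing above depends on it.

Let $G\in\R_+^{N\times N}$ have a strictly positive diagonal, and let $h\in\R^N_+$. Define
\[
\Lambda_i(x,m):=\begin{cases}(G(x+m))_i-h_i&\text{if }x+m\geq0,\\-\infty&\text{otherwise,}\end{cases}
\qquad\quad\Lambda:=\sum_{i\in[N]}\Lambda_i.
\]
These are aggregation functions, and Assumption~\ref{asmp:dec} holds with $\bar r_i=-x_i+(h_i+1)/G_{ii}$ and $\underline r=-x$. Inequality \eqref{eq:selfpref} holds if $G_{ij}\leq LG_{ii}$ for all $i\neq j$. For the shock $X=0$ and any risk measure, we have $D(0)=\R^N_+$ and $f_i(m)=h_i-(Gm)_i$. Consequently, $r$ is a Nash allocation for $X=0$ if and only if
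\begin{equation}\label{eq:lcp}
r\geq0,\qquad Gr\geq h,\qquad(Gr)_i=h_i\ \text{ whenever }r_i>0.
\end{equation}

\begin{proposition}\label{prop:sharp}
Let $N\geq3$, and let $\rho$ be a convex risk measure. Some aggregation function has a self-preferential decomposition with constant $L=\lfloor N^2/4\rfloor^{-1/2}$ that admits infinitely many Nash allocation rules.
\end{proposition}

\begin{proof}
Split the banks into two groups of sizes $p:=\lfloor N/2\rfloor$ and $q:=\lceil N/2\rceil$, so that $L=1/\sqrt{pq}<1$. Let $G_{ii}:=1$, let $G_{ij}:=L$ when $i$ and $j$ belong to different groups, and set all other entries to zero. Take $h:=G\one$. Let $w$ equal $\sqrt q$ on the first group and $-\sqrt p$ on the second. Since $Lq\sqrt p=\sqrt q$ and $Lp\sqrt q=\sqrt p$, we have $Gw=0$. Hence $\one+\tau w$ satisfies \eqref{eq:lcp} whenever $|\tau|\leq1/\sqrt q$. Each of these vectors extends to a rule by Theorem~\ref{thm:exist}.
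\end{proof}

\begin{remark}\label{rem:brouwer}
Any proof of the existence theorem also yields Brouwer's theorem, by the following argument in the manner of \citet{mclennan2005}. Let $C\subseteq\R^d$ be nonempty, compact, and convex, let $g\colon C\to C$ be continuous, and let $|\cdot|$ be the Euclidean norm. Given $\varepsilon>0$, choose $z_1,\ldots,z_N\in C$ such that every point of $C$ is within $\varepsilon$ of one of them. Put $G_{ij}:=1+|z_i-g(z_j)|^2$ and $h:=\one$. The existence theorem provides a solution $r$ of \eqref{eq:lcp}, which is necessarily nonzero. Let $y:=r/\sum_jr_j$ and $z:=\sum_jy_jg(z_j)\in C$. Then
\[
(Gy)_i=|z_i-z|^2+1+\sum_{j\in[N]}y_j|g(z_j)-z|^2.
\]
By \eqref{eq:lcp}, every index $i$ with $y_i>0$ minimizes this expression, and so satisfies $|z_i-z|\leq\varepsilon$. Therefore
\[
|z-g(z)|\leq\sum_{j\in[N]}y_j|g(z_j)-g(z)|\leq\omega(\varepsilon),
\]
where $\omega$ is the modulus of continuity of $g$. Letting $\varepsilon\downarrow0$ and using compactness gives a fixed point of $g$.
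\end{remark}

\section{Conclusion}\label{sec:conclusion}

For a convex risk measure and any decomposition, a Nash allocation can be found as a fixed point of a truncated capital adjustment. The proof rests on the continuity of the banks' risks, the two sign conditions in \eqref{eq:signs}, and convexity in a single variable. For self-preferential decompositions with $N\geq3$, the constant $L$ alone guarantees uniqueness exactly when $L^2\lfloor N^2/4\rfloor<1$. A stronger uniqueness result for the Eisenberg--Noe model, a possibility raised in \citet[Remark~4.6]{af2025}, would therefore have to use more of the network structure than this constant.

\end{document}
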